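# An Entropy Law for Teacher-Free One-Step Language Modeling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discrete Beckmann Transport Models learn a one-step generator from data alone, by driving the residual of a conservation equation toward zero. Existing guarantees concern the exact transport map, but a finite network can only make finitely many moments of the residual vanish. We prove that a single moment, taken against an explicit test function that does not depend on the data, already rules out mode collapse. The result holds for every data distribution and every map. With a Gaussian prior, a map whose moment is nonpositive generates at least $h-\frac32\log(1+h)-O(1)$ nats per token, where $h$ is the joint entropy of the data per token. The moment is the cross-entropy training gradient of one skip-connection weight. The bound therefore holds at every stationary point of a network with this connection, and on average along stochastic gradient descent. With an exponential prior the law becomes exact. Every map then contains a masked diffusion model, and a stationary causal map satisfies

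$$\text{generated entropy}\ \ge\ \text{negative ELBO of that model}\ \ge\ \text{data entropy}.$$

Thus the equation that protects diversity also caps generative perplexity, through a teacher hidden in the student.

## 1 Introduction

A one-step language model sends noise to a whole sequence in one network evaluation. Such models are usually distilled from a pretrained flow. Tang and Wang (2026), building on Lee et al. (2026), dispense with the teacher in order to escape its limits. Their Discrete Beckmann Transport Models (DBTM) fit the endpoint map $T$ of a time-independent field $b$ by a stop-gradient update for the conservation equation $b\cdot\nabla T=0$. They also supervise the map directly at late times. They observe mode collapse when this *anchor* starts too early, and they derive a starting time $t^\star$ for one uniformly distributed token.

What does this kind of training guarantee for a finite network? The exact map is a stationary point (Lee et al., 2026). For related objectives it is the only one in function space (Shen et al., 2026). In parameter space, however, stationarity only makes the residual orthogonal to finitely many directions. For objectives that compare output statistics, such a condition cannot ensure diversity. By Carathéodory's theorem, any $k$ statistics of the data are matched exactly by a distribution on $k+1$ sequences.

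We show that the conservation equation behaves differently, because its moments involve the noise and the output together. One moment equates two quantities: the cost of the map's decoding errors along the interpolant, and the degree to which its output follows the noise. The first is bounded below in terms of the data entropy. The second is bounded above in terms of the generated entropy.

The **main contributions** are:

1. **An Entropy Law.** For the Gaussian prior, one residual moment forces the generated entropy to reach that of the data, up to a logarithmic loss per token (Theorem 3.1). The map need not be continuous or close to the exact map.
2. **Training Without Collapse.** With one skip connection, the bound holds at stationary points and on average along training runs that need not converge. It survives anchoring from $t^\star$ on, for arbitrary sequence distributions (Corollary 4.1).
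3. **An Exact Law and a Hidden Teacher.** For an exponential prior, the decoding cost is exactly the negative ELBO of a masked diffusion model read off from the map. Causal maps lose nothing in the entropy bound, and we find the optimal loss for general maps (Theorem 5.1 and Proposition 5.3).

Related work is discussed in App. A, and all proofs are in App. B.

## 2 Preliminaries

**Sequences and Interpolants.** Let $Y\sim p$ be a sequence in $[V]^L$, and let $x_1=(e_{Y_1},\dots,e_{Y_L})$ be its one-hot encoding. Write $h=H(p)/L$ for the joint entropy per token, in nats. Given noise $x_0$ independent of $Y$, set

$$I_t=\alpha_tx_0+(1-\alpha_t)x_1,\qquad \alpha_0=1,\quad\alpha_1=0 .$$

For uniform $t$, let $\nu$ be the law of $I_t$ and let $b(x)=\mathbb E[\dot I_t\mid I_t=x]$. Superscripts $\ell$ denote positions, subscripts $j$ denote tokens, and $C$ denotes an absolute constant.

**Maps and Generated Entropy.** A *map* is any measurable $T:(\mathbb R^V)^L\to(\Delta^{V-1})^L$. It generates $\hat Y\sim q$ by drawing token $\ell$ from $T^\ell(x_0)$, independently given $x_0$. We bound the mutual information

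$$\iota(T):=\tfrac1L\,\mathrm{MI}(x_0;\hat Y)\ \le\ \tfrac1L H(q).$$

This counts only the diversity carried by the noise. It equals $H(q)/L$ when $T$ is vertex-valued. All our bounds also hold for time-conditioned maps $T_t(x)$, which generate with $T_0$.

**Moments of the Residual.** For a test function $w$ with values in $(\mathbb R^V)^L$, pair $w$ with the conservation equation and its boundary condition:

$$R_w(T):=\int\langle w,\,b\cdot\nabla T\rangle\,d\nu+\mathbb E\langle w(x_1),x_1-T(x_1)\rangle .\tag{1}$$

The first term is $\mathbb E\int_0^1\langle w(I_t),\frac d{dt}(T(I_t)-x_1)\rangle dt$. Integrating by parts gives

$$R_w(T)=\underbrace{\mathbb E\int_0^1\Big\langle \tfrac d{dt}w(I_t),\,x_1-T(I_t)\Big\rangle dt}_{\text{decoding cost }D(T)}\ -\ \underbrace{\mathbb E\big\langle w(x_0),\,T(x_0)-x_1\big\rangle}_{\text{selection gain }S(T)} .\tag{2}$$

No derivative of $T$ appears in (2), so we take it as the definition for general maps.

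## 3 The Entropy Law for Gaussian Priors

As in DBTM, let $x_0\sim\mathcal N(0,\sigma^2\boldsymbol I)$ and $\alpha_t=(1-t)^a$ with $a\ge1$. The signal-to-noise ratio is $\rho=(1-\alpha_t)/(\sigma\alpha_t)$. The commitment time $t^\star$ of Tang and Wang is the time at which $\rho$ reaches $\rho_\star:=\sqrt{2\log V}$.

Our test function is an RMS normalization followed by a clipped squared ReLU:

$$w^\ell_j(x):=g\Big(\sqrt V\,\frac{x^\ell_j}{|x^\ell|}\Big),\qquad g(u):=\tfrac12\min(u_+,3\rho_\star)^2 .\tag{3}$$

It takes values in $[0,9\log V]$ and uses neither the time nor the data. We measure the quality of $T$ as a denoiser by the area under its token error curve,

$$A(T):=\frac1L\sum_\ell\int_0^{2\rho_\star}\rho\;\mathbb E\big[1-T^\ell_{Y_\ell}(I_{t(\rho)})\big]\,d\rho .$$

**Theorem 3.1 (Entropy law).** *Let $V\ge4$ and $\delta_V=C\log V/\sqrt V$. For every $L$, every $p$ and every map $T$, with $\iota=\iota(T)$:*

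*(i) The data entropy satisfies*
$$\frac{R_w(T)}L\ \ge\ h-\iota-\log(1+h)-\tfrac12\log(1+\iota)-5-\delta_V .$$

*(ii) The denoising error satisfies $A(T)\ge h/2-\delta_V$ and*
$$\frac{R_w(T)}L\ \ge\ \Big(\sqrt{A(T)}-\tfrac12\Big)_+^2-\iota-\sqrt\iota-\delta_V .$$

*In particular, if $R_w(T)\le\varepsilon L$ with $\varepsilon\ge0$, then*
$$\frac{H(q)}L\ \ge\ \iota(T)\ \ge\ h-\tfrac32\log(1+h)-5-\delta_V-\varepsilon .\tag{4}$$

The proof is in App. B.3. For large $h$, (4) recovers a $1-o(1)$ fraction of the data entropy. Part (ii) covers moderate entropies. For fixed $h>1/2$, large $V$ and small $\varepsilon$, it forces $e^{\Omega(L)}$ distinct outputs. It also shows that a poor denoiser with a small moment must generate high entropy, even when the data have little.

The main difficulty is the leading constant $1$ in (i). Entropy is an area under the *squared* error of the posterior mean, while (2) involves the *token* error, and the two can differ by a factor of two. We close this gap by bounding the time that a token's posterior can spend undecided (Lemma B.2). This replaces the single-token phase transition when tokens are dependent.

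A logarithmic loss is unavoidable for this moment.

**Proposition 3.2 (Necessity of the logarithm).** *Let $h=\log m$ for an integer $m\ge2$. There are $L$, $V$, a law $p$ with $H(p)=Lh$, and a time-conditioned map such that $R_w(T)\le0$ and $H(q)/L\le h-\frac12\log h+4$.*

The proof is in App. B.6.

## 4 Training Without Mode Collapse

Take any bounded Lipschitz network $f_\theta$ and add a skip connection with one scalar weight $\beta$:

$$T^\ell_{\theta,\beta}(x)=\operatorname{softmax}\big(f^\ell_\theta(x)+\beta\,w^\ell(x)\big).\tag{5}$$

Let $\mathrm{CE}(T,u)=-\langle u,\log T\rangle$ and $\dot T=\frac d{dt}T(I_t)$, and let $\mathrm{sg}$ denote the stop-gradient. Consider the transport, boundary and anchor losses, with anchor weight $\lambda\ge0$:

$$\mathcal L=\mathbb E\Big[\mathrm{CE}\big(T(I_t),\mathrm{sg}(T(I_t)+\dot T)\big)+\mathrm{CE}\big(T(x_1),x_1\big)+\lambda\,\boldsymbol 1[t>t_{\rm anchor}]\,\mathrm{CE}\big(T(I_t),x_1\big)\Big].$$

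DBTM uses squared error in the first term. We need the cross-entropy form only for the update of $\beta$, and $\theta$ may be trained with any objective. Without the anchor, $-\partial_\beta\mathcal L$ is exactly $R_w(T)$.

**Corollary 4.1 (Stationary points and training runs).** *Let $t_{\rm anchor}\ge t^\star$ and set*
$$h_-:=h-\tfrac32\log(1+h)-5-\delta_V-C\lambda(1-t^\star).$$

*(i) If $|\partial_\beta\mathcal L|\le\varepsilon L$, then $\iota(T_{\theta,\beta})\ge h_--\varepsilon$.*

*(ii) Let $\beta_k$ follow SGD on $\mathcal L$ with a fixed step size and conditionally unbiased gradients of bounded variance. Let $\theta_k$ be any adapted sequence with $\|f_{\theta_k}\|_\infty\le B$. Then*
$$\liminf_{N\to\infty}\frac1N\sum_{k<N}\mathbb E\,\iota(T_{\theta_k,\beta_k})\ \ge\ h_- .$$

The proof is in App. B.4. Anchoring from $t^\star$ on thus costs at most $C\lambda(1-t^\star)$ nats per token in the guarantee, whatever the dependence between tokens.

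**Finite Data.** Given $Y$, the moment is bounded by $CL\log V$ (App. B.3). Suppose that $T$ ranges over a class described by $P$ bits, and that $\mathcal L$ is computed on $n$ independent training sequences. By Hoeffding's inequality and a union bound, part (i) holds with probability $1-\eta$, with an extra loss of $C\log V\sqrt{(P+\log(2/\eta))/n}$. Here $h$ is still the population entropy, although the training set has entropy at most $\log n$.

**Argmax Decoding.** Replacing $T^\ell(x_0)$ by its argmax lowers $\langle w^\ell,T^\ell\rangle$ by at most $9\log V\,(1-\max_jT^\ell_j)$. The bounds therefore hold for argmax decoding, with the mean of this quantity added to $\varepsilon$.

## 5 An Exact Law for Exponential Priors

### 5.1 The Teacher Inside the Map

Let $x_0=-E$, where the coordinates of $E$ are independent $\mathrm{Exp}(1)$ variables. Each position may have its own Lipschitz nonincreasing schedule $\alpha^\ell_t$. With $\rho^\ell_t=(1-\alpha^\ell_t)/\alpha^\ell_t$,

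$$I^\ell_t=\alpha^\ell_t\,(-E^\ell+\rho^\ell_t\,e_{Y_\ell}).$$

Call a position *hidden* while all its coordinates are negative. It is *revealed* at the time $\tau_\ell$ when $\rho^\ell_t$ reaches $E^\ell_{Y_\ell}$. Let $\mathcal C_t$ be the set of revealed positions. The test function is

$$w^\ell_j(x):=-\log|x^\ell_j|\quad\text{on hidden positions},$$

and the integral for position $\ell$ in (2) stops at $\tau_\ell$.

With this $w$ and $\beta>0$, the network (5) is a Gumbel-softmax with inverse temperature $\beta$. Let it copy revealed tokens. Then $R_w(T)$ is minus the $\beta$-gradient of the transport loss alone (App. B.5).

By memorylessness, $U^\ell:=-I^\ell_t/\alpha^\ell_t$ is standard exponential noise at a hidden position, whatever the hidden token is. So every map defines a predictor of masked tokens, by a formula that does not involve $p$:

$$-\log\kappa^\ell_T(j\mid t,y_{\mathcal C}):=\mathbb E\Big[\frac{1-T^\ell_j(I_t)}{U^\ell_j}\ \Big|\ \mathcal C_t=\mathcal C,\ Y_{\mathcal C}=y_{\mathcal C}\Big],\qquad \ell\notin\mathcal C .\tag{6}$$

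We call $\kappa_T$ the *hidden teacher*. Its negative evidence lower bound as a masked diffusion model is

$$\mathrm{NELBO}(\kappa_T):=\mathbb E\sum_\ell-\log\kappa^\ell_T\big(Y_\ell\mid\tau_\ell,\,Y_{\{m:\tau_m<\tau_\ell\}}\big).$$

A map is *causal* if $T^\ell$ depends only on $x^1,\dots,x^\ell$. With $\gamma_{\rm E}$ Euler's constant, let

$$\Psi(s):=\sup_{0\le\vartheta<1}\big[\vartheta(s+\gamma_{\rm E})-\log\Gamma(1-\vartheta)\big].$$

**Theorem 5.1 (Exact entropy law).** *For every $p$, every schedule and every map with $R_w(T)<\infty$:*

*(i) The hidden teacher satisfies $\sum_j\kappa^\ell_T(j\mid\cdot)\le1$, and $D(T)=\mathrm{NELBO}(\kappa_T)\ge H(p)$.*

*(ii) If $T$ is causal, then*
$$H(q)\ \ge\ \mathrm{NELBO}(\kappa_T)-R_w(T)\ \ge\ H(p)-R_w(T).$$

*(iii) In general,*
$$\iota(T)\ \ge\ \Psi\Big(\frac{\mathrm{NELBO}(\kappa_T)-R_w(T)}L\Big)\ \ge\ \Psi\Big(h-\frac{R_w(T)}L\Big).$$

The proof is in App. B.5. For $s>0$ we have $\Psi(s)>0$ and $\Psi(s)\ge s-\log(1+s)-1$. For example, on data with 3 nats per token, a stationary causal map generates at least 3 nats per token, and any stationary map generates more than 1.4.

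### 5.2 Generative Perplexity

Samples are commonly scored by an evaluator $r$, a law on $[V]^L$ with full support. The generative perplexity is $\exp(\frac1L\mathbb E_q[-\log r])$. Write $\Delta_r:=\mathbb E_q[-\log r]-\mathbb E_p[-\log r]$.

**Corollary 5.2 (Teacher cap and KL certificate).** *For every causal map with $R_w(T)<\infty$ and every evaluator $r$,*
$$\mathbb E_q[-\log r]\ \ge\ \mathrm{NELBO}(\kappa_T)-R_w(T),$$
$$\mathrm{KL}(q\,\|\,r)\ \le\ \mathrm{KL}(p\,\|\,r)+\Delta_r+R_w(T).$$

Both follow from Theorem 5.1(ii) and the identity $\mathbb E_q[-\log r]=H(q)+\mathrm{KL}(q\|r)$.

The first inequality says that, under any evaluator, a stationary causal map has generative perplexity at least the ELBO perplexity of its hidden teacher. The second says that such a map cannot buy a good score by giving up diversity. In particular, if $r=p$ and its samples score as well as the data, then $q=p$.

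**Proposition 5.3 (Sharpness and separation).**

*(i) Suppose the positions are interpolated one after another, from left to right. Then the autoregressive Gumbel-max sampler of $p$ has $R_w=0$ and attains equality in Theorem 5.1(ii).*

*(ii) For $h=\log m$ with $m\ge2$ an integer, and any $\eta>0$, there are $L$, $V$, a law $p$ with $H(p)=Lh$, and a time-conditioned map with $R_w\le0$ and $H(q)/L\le\Psi(h)+\eta$.*

*(iii) For every prime $V\ge L\ge3$, there are a law $p$ on $V^2$ sequences and a class of causal maps with the following properties. The class contains an exact generator of $p$, yet every member with $R_w\le0$ generates the uniform law on $[V]^L$.*

The proof is in App. B.6. Part (iii) shows that the cap can be severe: a class that can generate the data but cannot predict their masked tokens has no useful stationary point.

## 6 Conclusion

One moment of the conservation equation bounds the entropy of a one-step generator from below by its own denoising error, and hence by the entropy of the data. This gives a guarantee for teacher-free training with no assumption that the network can approximate the transport map.

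The results have limits. They assume independent noise and data, so minibatch optimal transport couplings are not covered. The training statements need the skip connection (5) and its unweighted cross-entropy gradient, which DBTM does not use. They concern one application of the map, without refinement. Finally, an entropy bound alone does not give sample quality, which enters through $\Delta_r$ in Corollary 5.2.

# Appendix

## A Related Work

### A.1 Guarantees for One-Step Training

Lee et al. (2026) prove that the stop-gradient update vanishes at the exact Beckmann map. Shen et al. (2026) characterize the stationary points of flow map objectives in function space, and both they and Nath et al. (2026) prove convergence results. Yakovlev (2026) gives statistical rates for networks large enough to approximate the flow map. Our conclusion is weaker than recovery of the map, but it needs no approximation assumption.

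Arora et al. (2017) show that adversarial training with a bounded discriminator is satisfied by distributions of small support. Y. Wang et al. (2026) observe in distillation experiments that a consistency-style objective retains coverage that divergence-based objectives lose. We know of no earlier entropy bound for parametric stationary points of such objectives.

### A.2 Area Identities

Entropy is an area under an estimation curve by Guo et al. (2005) and Méasson et al. (2009). The argument closest to ours is that of Zadik (2026); see also Pathak and Zhivotovskiy (2026). Zadik writes the Gaussian width as the integrated error of the maximum likelihood estimator and compares it with the Bayes error. We make a similar comparison for an arbitrary map, with the residual moment in place of the estimator's optimality, and with a nonlinear test that measures entropy. Lemma B.1 is the selection bound of Russo and Zou (2016).

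### A.3 Exponential Noise and Masked Diffusion

Haxholli (2026) proposes negative exponential priors for one-hot flows and computes their argmax projection. The Gumbel-softmax is due to Jang et al. (2017) and Maddison et al. (2017). The link between selected Gumbel noise and entropy appears in Maji et al. (2014). The masked diffusion ELBO and its any-order form are from Sahoo et al. (2024), Shi et al. (2024) and Ou et al. (2025). For the Gumbel-max sampler of an autoregressive model under the left-to-right schedule, $R_w=0$ reduces to the entropy calibration of Braverman et al. (2020).

## B Theoretical Results

App. B.1 bounds the selection gain, and App. B.2 bounds the decoding cost when the time is known. App. B.3 removes the knowledge of time and proves Theorem 3.1. The remaining sections treat training, the exponential prior and sharpness.

### B.1 Selection Requires Information

**Lemma B.1.** *Suppose that $v^\ell$ is a function of $x_0^\ell$, and that $\log\mathbb Ee^{\vartheta v^\ell_j}\le\Lambda$ for all $\ell$ and $j$. Then $\vartheta\,\mathbb E\langle v,T(x_0)\rangle\le L(\iota(T)+\Lambda)$.*

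*Proof.* Apply the Donsker–Varadhan inequality to $\vartheta\sum_\ell v^\ell_{\hat Y_\ell}$, comparing the joint law of $(x_0,\hat Y)$ with the product of its marginals. The blocks $x_0^\ell$ are independent, so under the product law the exponential moment is at most $e^{L\Lambda}$. $\square$

### B.2 Entropy as a Decoding Area

**Notation.** Put $\xi=x_0/\sigma$ and $Z=\xi+\rho x_1$, so that $I_t=\sigma\alpha_tZ$. At a fixed position $\ell$, abbreviate $y=Y_\ell$, $z=Z^\ell$ and $\xi_j=\xi^\ell_j$. Let $\pi_j=\Pr(y=j\mid Z)$ be the posterior given the whole noisy sequence. We repeatedly use the identity $\mathbb E\,\phi_y(Z)=\mathbb E\sum_j\pi_j\phi_j(Z)$.

We need two standard facts.

First, the I-MMSE formula (Guo et al., 2005) states that $H(p)=\int_0^\infty\rho\,\mathbb E|x_1-\mathbb E[x_1\mid Z]|^2d\rho$. Since $\mathbb E|e_y-\pi|^2=\mathbb E[1-\pi_y]$, this reads

$$H(p)=\sum_\ell\int_0^\infty\rho\,\mathbb E[1-\pi_y]\,d\rho .\tag{7}$$

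Second, realize $\rho Z$ as $\gamma x_1+B_\gamma$, where $\gamma=\rho^2$ and $B$ is a Brownian motion. Then $\pi_j$ is a continuous martingale in $\gamma$. Its quadratic variation grows at rate $|\mathrm{Cov}(\boldsymbol 1[y=j],x_1\mid Z)|^2$ (Eldan, 2013; El Alaoui and Montanari, 2022). The coordinate $(\ell,j)$ alone contributes $\pi_j^2(1-\pi_j)^2$.

**Lemma B.2 (Time spent undecided).** *For every continuous $k:[0,1]\to[0,\infty)$,*
$$\int_0^\infty\rho\,\mathbb E\big[\pi_y(1-\pi_y)\,k(\pi_y)\big]\,d\rho\ \le\ \int_0^1k(v)\,dv .$$

*Proof.* For $\eta>0$, define $\psi$ by $\psi(0)=\psi'(0)=0$ and $\psi''(v)=k(v)/(1-v+\eta)$. Then $\psi$ is nonnegative and convex, so

$$0\le\sum_j\psi(\pi_j)\le\psi(1)=\int_0^1(1-v)\psi''(v)\,dv\le\int_0^1k .$$

Itô's formula now gives

$$\frac12\int_0^\infty\mathbb E\sum_j\frac{k(\pi_j)\,\pi_j^2(1-\pi_j)^2}{1-\pi_j+\eta}\,d\gamma\le\int_0^1k .$$

Let $\eta\downarrow0$ by monotone convergence, and substitute $d\gamma=2\rho\,d\rho$. $\square$

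A *decoder* is a measurable function $M(\rho,Z)\in(\Delta^{V-1})^L$. With $M_y=M^\ell_{Y_\ell}$, define

$$W(M):=\frac1L\sum_\ell\int_0^\infty\mathbb E[(z_y)_+(1-M_y)]\,d\rho,\qquad A_\infty(M):=\frac1L\sum_\ell\int_0^\infty\rho\,\mathbb E[1-M_y]\,d\rho .$$

**Lemma B.3 (Decoding area).** *Every decoder satisfies*
$$W\ge h-\log(4h+3)-\tfrac94,\qquad W\ge\big(\sqrt{A_\infty}-\tfrac12\big)_+^2,\qquad A_\infty\ge h/2 .$$

*Proof.* The third claim follows from (7) and $1-|\pi|^2\le2(1-\max_j\pi_j)\le2(1-\langle\pi,M^\ell\rangle)$. For the other two we may assume $W<\infty$.

**Step 1: Comparing the weights.** Fix $0<\epsilon<1$ and recall that $z_y=\rho+\xi_y$. The function $\rho\mapsto((1-\epsilon)\rho-(z_y)_+)_+$ vanishes if $\xi_y\ge0$. Otherwise its graph is a triangle with base $|\xi_y|/\epsilon$ and height $(1-\epsilon)|\xi_y|$. Its expected integral is therefore $(1-\epsilon)/(4\epsilon)$, and

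$$W\ge(1-\epsilon)\Big(A_\infty-\frac1{4\epsilon}\Big).$$

Taking $\epsilon=1/2$ gives $A_\infty\le2W+\frac12$. When $A_\infty>1/4$, taking $\epsilon=1/(2\sqrt{A_\infty})$ gives the second claim.

**Step 2: Replacing the decoder by a smooth threshold.** Now let $\epsilon=1/(4h+2)$ and $F(v)=(1+\epsilon)v/(v+\epsilon)\in[0,1]$. Then

$$v-vF(v)=\frac{\epsilon v(1-v)}{v+\epsilon}\le\min\{v,\ \epsilon(1-v)\}.$$

Using also $(z_j)_+\le2\rho+(z_j-2\rho)_+$, we get

$$\begin{aligned}\mathbb E[(z_y)_+M_y]&=\mathbb E\sum_j(z_j)_+M_j\pi_j\\&\le\mathbb E\sum_j(z_j)_+\pi_jF(\pi_j)+2\rho\epsilon\,\mathbb E\sum_jM_j(1-\pi_j)+\mathbb E\sum_j\pi_j(z_j-2\rho)_+\\&=\mathbb E[(z_y)_+F(\pi_y)]+2\rho\epsilon\,\mathbb E[1-M_y]+\mathbb E(\xi_y-\rho)_+ .\end{aligned}$$

The last term integrates to $1/4$ over $\rho$. Subtract from $\mathbb E(z_y)_+$, use $(z_y)_+\ge z_y$, and integrate:

$$W+2\epsilon A_\infty+\frac14\ \ge\ \frac1L\sum_\ell\int_0^\infty\mathbb E\big[z_y(1-F(\pi_y))\big]\,d\rho .\tag{8}$$

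**Step 3: Gaussian integration by parts.** The posterior of $x_1$ is the prior tilted by $e^{\rho\langle Z,x_1\rangle}$. Hence $\partial\pi_y/\partial\xi_y=\rho\,\pi_y(1-\pi_y)$. Conditioning on $Y$ and integrating by parts in $\xi_y$ gives

$$\begin{aligned}\mathbb E[z_y(1-F(\pi_y))]&=\rho\,\mathbb E\big[1-F(\pi_y)-F'(\pi_y)\pi_y(1-\pi_y)\big]\\&=\rho\,\mathbb E\big[1-\pi_y-\pi_y(1-\pi_y)k(\pi_y)\big],\end{aligned}$$

where

$$k(v)=\frac1{v+\epsilon}+\frac{\epsilon(1+\epsilon)}{(v+\epsilon)^2},\qquad\int_0^1k=\log(1+1/\epsilon)+1 .$$

By (7) and Lemma B.2, the right side of (8) is at least $h-\log(4h+3)-1$. If $W\ge h$, the first claim is trivial. Otherwise Step 1 gives $2\epsilon A_\infty\le1$, and the first claim follows from (8). $\square$

### B.3 Proof of Theorem 3.1

Write $c=3\rho_\star$ and $G=c^2/2=9\log V$. Let $Q=\sum_{j\ne y}\xi_j^2$. This variable is $\chi^2_{V-1}$ and independent of $\xi_y$, so

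$$\mathbb E\,Q^{-1}=\frac1{V-3},\qquad\mathbb E|Q/V-1|\le\sqrt{2/V}.$$

The test (3) is scale invariant. Along the interpolant it equals

$$w_j=\min\Big\{G,\ \frac V2\,\frac{(z_j)_+^2}{Q+z_y^2}\Big\}.$$

With primes denoting $\rho$-derivatives, position $\ell$ contributes to $D(T)$ the amount

$$\mathbb E\int_0^\infty\Big[w_y'(1-T_y)-\sum_{j\ne y}w_j'T_j\Big]d\rho .\tag{9}$$

The function $w_y$ is nondecreasing and at most $G$. Since $(Q+z_y^2)^{-1}$ has total variation at most $2/Q$,

$$\int_0^\infty\max_{j\ne y}|w_j'|\,d\rho\le\frac VQ\max_{j\ne y}\xi_j^2 .$$

The norm and direction of a Gaussian vector are independent, so the right side has mean $\frac V{V-1}\mathbb E\max_{j\ne y}\xi_j^2\le C\log V$. Thus (2) converges absolutely, and $|R_w(T)|\le CL\log V$, also conditionally on $Y$.

**Step 1: Wrong tokens.** For $j\ne y$ we have $w_j'\le G\big(-\frac d{d\rho}\log(Q+z_y^2)\big)_+$. This bound integrates to at most $G\log(1+\xi_y^2/Q)\le G\xi_y^2/Q$. So the sum in (9) costs at most $G/(V-3)$.

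**Step 2: The true token.** Write $u=z_y$. If $0<u<c$ and $Vu^2\le Qc^2$, the clipping is inactive and

$$w_y'=u\,\frac VQ\Big(1+\frac{u^2}Q\Big)^{-2}\ge u\Big(1-(Q/V-1)_+-\frac{4G}Q\Big).$$

Over the remaining $u\in(0,c)$, the integral of $g'(u)=u$ is $G(1-Q/V)_+$. Outside $(0,c)$ we have $g'=0$. Therefore

$$\mathbb E\int_0^\infty\big(g'(z_y)-w_y'\big)_+d\rho\le G\Big(\sqrt{2/V}+\frac{4G}{V-3}\Big).$$

**Step 3: Removing the clipping.** Define a decoder $M$ as $T(I_{t(\rho)})$ for $\rho\le2\rho_\star$, and as the positionwise argmax of $Z$ for $\rho>2\rho_\star$. We use Cauchy–Schwarz and $\mathbb Ez_y^2=1+\rho^2$ on both ranges.

For $\rho>2\rho_\star$, the argmax errs with probability at most $Ve^{-\rho^2/4}$. This range contributes at most $2/V$ to $A_\infty(M)$ and at most $C/\sqrt V$ to $W(M)$.

For $\rho\le2\rho_\star$, the weights $g'(z_y)$ and $(z_y)_+$ differ only if $\xi_y\ge\rho_\star$, which has probability at most $1/V$. The integrated difference is at most $C\log V/\sqrt V$.

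Combining Steps 1–3,

$$\frac{D(T)}L\ge W(M)-\frac{C\log V}{\sqrt V},\qquad A(T)\le A_\infty(M)\le A(T)+\frac2V .\tag{10}$$

**Step 4: The selection gain.** At $t=0$ we have $w_j\le\bar w_j:=\frac V2(\xi_j)_+^2/|\xi^\ell|^2$. The variable $\frac12(\xi_j)_+^2$ is $\bar w_j$ times an independent factor of mean one. Hence $\mathbb E\bar w_j=1/4$, and for $0<\vartheta<1$ Jensen's inequality gives

$$\log\mathbb Ee^{\vartheta\bar w_j}\le\log\frac{1+(1-\vartheta)^{-1/2}}2\le\min\Big\{\frac12\log\frac1{1-\vartheta},\ \frac{\vartheta}{4(1-\vartheta)}\Big\}.$$

The case $\vartheta=1/2$ also shows that clipping lowers the mean by at most $Ce^{-G/2}$. With $s:=\frac1L\mathbb E\langle w(x_0),T(x_0)\rangle$, we obtain $S(T)/L\le s-\frac14+CV^{-4}$.

Apply Lemma B.1 with the first bound and $1-\vartheta=1/(2+2\iota)$. Then apply it with the second bound and optimize over $\vartheta$. The results are

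$$s\le\iota+\tfrac12\log(2+2\iota)+1,\qquad s\le\big(\sqrt\iota+\tfrac12\big)^2 .\tag{11}$$

**Conclusion.** Substitute (10), (11) and Lemma B.3 into $R_w=D-S$. This gives (ii). It also gives (i), because $\log4+2+\frac12\log2+1<5$. Finally, (4) is trivial if $\iota\ge h$, and it follows from (i) if $\iota<h$. $\square$

### B.4 Proof of Corollary 4.1

**The gradient.** For a target $u$ whose blocks each sum to one, $\partial_\beta\mathrm{CE}(T,u)=\langle w,T-u\rangle$. The path $t\mapsto T(I_t)$ is absolutely continuous with integrable derivative, so the integration by parts leading to (2) is valid. Hence

$$-\partial_\beta\mathcal L=R_w(T)+\lambda K,\qquad K:=\mathbb E\int_{t_{\rm anchor}}^1\langle w(I_t),x_1-T(I_t)\rangle\,dt .$$

**The anchor term.** Let $\xi_{\max}=\max_{j\ne y}\xi_j$. Since $g$ is nondecreasing and $c$-Lipschitz,

$$\langle w^\ell,T^\ell-e_y\rangle\le c\sqrt{V/Q}\,(\xi_{\max}-\xi_y-\rho)_+ .$$

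From $1-t=(1+\sigma\rho)^{-1/a}$ we get $dt/d\rho\le(1-t^\star)/\rho_\star$ for $\rho\ge\rho_\star$. Integrating over this range,

$$-\frac KL\le\frac32(1-t^\star)\,\mathbb E\Big[\sqrt{V/Q}\,(\xi_{\max}-\rho_\star-\xi_y)_+^2\Big]\le C(1-t^\star).$$

The last step uses Cauchy–Schwarz, $\mathbb E[V/Q]\le4$ and $\Pr(\xi_{\max}>\rho_\star+u)\le e^{-u^2/2}$. Thus

$$R_w(T)\le-\partial_\beta\mathcal L+C\lambda L(1-t^\star),\tag{12}$$

and (i) follows from (4).

**Large $\beta$.** At each position put $d_j=\max_kw_k-w_j\ge0$. Since $d_y=0$ at $t=1$, formula (2) becomes

$$R_w(T)=\mathbb E\Big[\langle d,T\rangle\big|_{t=0}+\int_0^1\langle\dot d,T\rangle\,dt\Big].$$

Also $K\le\mathbb E\int_0^1\langle d,T\rangle dt$. Now $T_j\le\min(1,e^{2B-\beta d_j})$, and $\dot d_j=0$ almost everywhere on $\{d_j=0\}$. By dominated convergence, for each $\varepsilon>0$ there is $\bar\beta\ge\beta_0$ such that $-\partial_\beta\mathcal L\le\varepsilon$ whenever $\beta>\bar\beta$ and $\|f_\theta\|_\infty\le B$.

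**Averaging along the run.** Write $\beta_{k+1}=\beta_k+\eta(u_k+\zeta_k)$. Here $u_k=-\partial_\beta\mathcal L(\theta_k,\beta_k)$ is uniformly bounded, and the $\zeta_k$ are martingale differences. Considering the last $k\le N$ with $\beta_k\le\bar\beta$ gives

$$\beta_N\le\bar\beta+\eta\Big(\sup_k|u_k|+\varepsilon N+2\max_{n\le N}\Big|\sum_{k<n}\zeta_k\Big|\Big).$$

By Doob's inequality, the maximum has mean $O(\sqrt N)$. Since $\varepsilon$ is arbitrary,

$$\limsup_N\frac1N\sum_{k<N}\mathbb Eu_k=\limsup_N\frac{\mathbb E\beta_N-\beta_0}{\eta N}\le0 .$$

Average (12) and Theorem 3.1(i) over the run. The function $\iota+\frac12\log(1+\iota)$ is concave, so Jensen's inequality replaces $\iota$ by its average. This proves (ii). $\square$

### B.5 Proof of Theorem 5.1

The key step turns any rule for choosing a token into a code.

**Lemma B.4 (Kraft inequality for samplers).** *Let $U_1,\dots,U_V$ be independent $\mathrm{Exp}(1)$ variables, and let $T\in\Delta^{V-1}$ be any random vector on the same space. Put $c_j=\mathbb E[(1-T_j)/U_j]$. Then $\sum_je^{-c_j}\le1$. If $T$ selects $\arg\max_jk_j/U_j$ for a probability vector $k$, then $e^{-c_j}=k_j$.*

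*Proof.* Let $j^\star=\arg\max_jk_j/U_j$. For $k_j>0$ we have $\Pr(j^\star=j\mid U_j=u)=e^{-u(1-k_j)/k_j}$. Frullani's integral gives

$$\mathbb E\frac{\boldsymbol 1[j^\star\ne j]}{U_j}=\int_0^\infty\frac{e^{-u}-e^{-u/k_j}}u\,du=\log\frac1{k_j}.$$

For $k_j=0$ the expectation is infinite. This proves the second claim.

For the first, suppose $\Sigma:=\sum_je^{-c_j}>0$ and take $k_j=e^{-c_j}/\Sigma$. Summing over the $j$ with $k_j>0$, we have pointwise

$$\sum_j\frac{k_j}{U_j}(1-T_j)\ge\sum_j\frac{k_j}{U_j}\boldsymbol 1[j^\star\ne j].$$

Taking expectations gives $\sum_jk_jc_j\ge\sum_jk_j(c_j+\log\Sigma)$. Hence $\Sigma\le1$. $\square$

**Part (i).** Given $Y$, the variables $E^\ell_{Y_\ell}$ are independent and $\mathrm{Exp}(1)$. So the times $\tau_\ell$ are independent of each other and of $Y$, with densities $\dot\rho^\ell_te^{-\rho^\ell_t}$.

Given $Y$ and $\mathcal C_t$, the blocks $I^\ell_t$ are independent. The law of a revealed block depends only on its own token. At a hidden block, $U^\ell$ has independent $\mathrm{Exp}(1)$ coordinates by memorylessness. So the conditional law of $I_t$ does not depend on the hidden tokens, and Lemma B.4 gives $\sum_j\kappa^\ell_T(j\mid\cdot)\le1$.

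For $t<\tau_\ell$,

$$\frac d{dt}w^\ell_j(I_t)=-\frac{\dot\alpha^\ell_t}{\alpha^\ell_t}+\boldsymbol 1[j=Y_\ell]\,\frac{\dot\rho^\ell_t}{U^\ell_j}.$$

The first term is orthogonal to $x_1^\ell-T^\ell$. By Tonelli's theorem and (6),

$$D(T)=\sum_\ell\int_0^1\mathbb E\Big[-\boldsymbol 1[t<\tau_\ell]\,\dot\rho^\ell_t\,\log\kappa^\ell_T(Y_\ell\mid t,Y_{\mathcal C_t})\Big]dt=\mathrm{NELBO}(\kappa_T).$$

The last equality holds because $\dot\rho^\ell_t\Pr(t<\tau_\ell)$ is the density of $\tau_\ell$.

Now fix the times $\tau_\ell$, which are almost surely distinct. The product of the factors $\kappa^\ell_T$, taken in order of revelation, has total mass at most one on $[V]^L$. Gibbs' inequality gives $\mathrm{NELBO}(\kappa_T)\ge H(p)$.

**Part (ii).** Let $v^\ell_j=-\log E^\ell_j-\gamma_{\rm E}$, a centered Gumbel variable. By (2) and part (i),

$$\mathrm{NELBO}(\kappa_T)-R_w(T)=S(T)=\mathbb E\langle v,T(x_0)\rangle .$$

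Condition on $x_0^{<\ell}$ and let $k=\mathbb E[T^\ell(x_0)\mid x_0^{<\ell}]$. The variable $\min_jE^\ell_j/k_j$ is $\mathrm{Exp}(1)$, so $\max_j(v^\ell_j+\log k_j)$ has conditional mean zero. Bounding $\langle v^\ell+\log k,T^\ell\rangle$ by this maximum gives

$$\mathbb E\langle v^\ell,T^\ell\rangle\le\mathbb E\,H(k)=H(\hat Y_\ell\mid x_0^{<\ell}).$$

For a causal map, $\hat Y_{<\ell}$ and $\hat Y_\ell$ are independent given $x_0^{<\ell}$. The right side is therefore at most $H(\hat Y_\ell\mid\hat Y_{<\ell})$. Summing over $\ell$ gives $S(T)\le H(q)$.

**Part (iii).** Apply Lemma B.1 with $\log\mathbb Ee^{\vartheta v^\ell_j}=\log\Gamma(1-\vartheta)-\gamma_{\rm E}\vartheta$, and optimize over $\vartheta$. The second inequality holds because $\Psi$ is nondecreasing. $\square$

**The moment is a gradient.** Consider (5) with $\beta>0$ and $\|f_\theta\|_\infty\le B$. Minus the $\beta$-gradient of the transport loss is $\sum_\ell\mathbb E\int_0^{\tau_\ell}\langle w^\ell,\dot T^\ell\rangle dt$, where

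$$\langle w^\ell,\dot T^\ell\rangle=\sum_{j<k}T_jT_k(w_j-w_k)\big(\dot f_j-\dot f_k+\beta(\dot w_j-\dot w_k)\big).$$

This is integrable, because $T_jT_k\le e^{2B-\beta|w_j-w_k|}$ and each $w_j-w_k$ is monotone in $t$. As $t\uparrow\tau_\ell$ we have $w_y-w_j\to\infty$ for $j\ne y$, while $T_j\le e^{2B-\beta(w_y-w_j)}$. So the boundary term $\langle w^\ell,T^\ell-e_y\rangle$ tends to zero, and integration by parts gives (2).

### B.6 Sharpness and Separation

**A common construction.** Let $p$ be uniform on $[m]^L$, so that $h=\log m$, and let $V\ge\max(m,N)$. For $t>0$, let $T_t$ output at each position the largest of the first $m$ coordinates. Let $T_0$ output the constant word $(j,\dots,j)$ that maximizes $\sum_\ell w^\ell_j(x_0)$ over $j\le N$. Then $H(q)\le\log N$.

We use a consequence of Cramér's theorem. Let $X^\ell_j$ be i.i.d. with rate function $J$, and let $s>\mathbb EX$. If $N\ge e^{L(J(s)+\eta')}$ for a fixed $\eta'>0$, then

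$$\liminf_{L\to\infty}\ \mathbb E\max_{j\le N}\frac1L\sum_\ell X^\ell_j\ \ge\ s .\tag{13}$$

Indeed, the maximum is at least $s$ with probability tending to one, and it always dominates the first average.

*Proof of Proposition 3.2.* For almost every $t>0$, the derivative of $\max_{j\le m}w^\ell_j$ equals $\langle\dot w^\ell,T^\ell_t\rangle$. At $t=1$ this maximum equals $w^\ell_{Y_\ell}$. So (2) gives

$$\frac{R_w(T)}L=\mathbb E\max_{j\le m}w^1_j(x_0)-\mathbb E\max_{j\le N}\frac1L\sum_\ell w^\ell_j(x_0).$$

As $V\to\infty$ with $L$ and $N$ fixed, $w^\ell_j(x_0)$ converges in $L^1$ to $X^\ell_j=\frac12(\xi^\ell_j)_+^2$. Since $\Pr(X>u)\le e^{-u}$, the first term has limit at most $h+1$. The rate function of $X$ satisfies

$$J(s)\le\sup_{\vartheta<1}\big[\vartheta s+\tfrac12\log(1-\vartheta)+\log2\big]\le s-\tfrac12\log s .$$

Take $s=h+2$ and $N=\lceil\exp(L(h+3-\frac12\log h))\rceil$. By (13), $R_w(T)<0$ once $L$ and then $V$ are large. $\square$

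*Proof of Proposition 5.3.* (i) The sampler copies revealed tokens. At a hidden position it selects $\arg\max_jp(j\mid\hat y_{<\ell})/|x^\ell_j|$, where $\hat y_{<\ell}$ are its earlier outputs. It is causal and generates $p$.

While position $\ell$ is being interpolated, all earlier positions are revealed. By Lemma B.4, $\kappa^\ell_T=p(\cdot\mid y_{<\ell})$ at these times, so $D(T)=H(p)$. The selected value of $v^\ell_j+\log p(j\mid\hat Y_{<\ell})$ has mean zero, so $S(T)=H(p)$ as well.

(ii) In the common construction, Lemma B.4 gives $D(T)=Lh$. The centered Gumbel law has rate function $\Psi$ on $(0,\infty)$, and $\Psi$ is continuous. Choose $s>h$ with $\Psi(s)<\Psi(h)+\eta/2$, and take $N=\lceil e^{L(\Psi(h)+\eta/2)}\rceil$. By (13), $S(T)\ge Lh$ for large $L$.

(iii) Let $Y_\ell=u+\ell u'\bmod V$, with $u$ and $u'$ independent and uniform. Take the class of maps in which $T^\ell$ depends only on $(x^1,x^\ell)$. These maps are causal. The class contains an exact generator, since $(u,u')$ can be extracted from the continuous noise $x_0^1$.

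For any map in the class, $\kappa^\ell_T$ depends on no token other than $Y_1$. The tokens are uniform and pairwise independent, so Gibbs' inequality gives $\mathrm{NELBO}(\kappa_T)\ge L\log V$. If $R_w(T)\le0$, then Theorem 5.1(ii) gives $H(q)\ge L\log V$, and $q$ is uniform. $\square$
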